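# Score estimators without tuning parameters in the monotone double index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on two linear indices, with an unknown link function that increases in both arguments. For a single index, substituting the isotonic least squares estimate of the link into a simple score gives a $\sqrt n$-consistent estimator without any tuning parameter. We construct such an estimator for two indices and prove that it is asymptotically normal. It combines the bivariate isotonic fits to the whole sample and to its two halves, with fixed weights. A correction is needed: the uncorrected score estimator can have an error of exact order $n^{-1/2}(\log n)^{3/4}$, even for uniform covariates, a linear link and normal errors. We assume bounded continuous covariates with a sufficiently smooth distribution, a smooth link with positive partial derivatives, and a rank condition. The law of the response must have light tails and depend on the covariates smoothly and only through the two indices. Binary responses are allowed.

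## 1 Introduction

In the monotone double index model the covariate $X=(X^{(1)},X^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ consists of two blocks, each acting on the response through one linear combination. Let $d=d_1+d_2\ge3$. For $\alpha=(\alpha^{(1)},\alpha^{(2)})$ in the product $\mathcal S$ of the two unit spheres, put
$$U_\alpha=\big(\alpha^{(1)T}X^{(1)},\ \alpha^{(2)T}X^{(2)}\big),\qquad U=U_{\alpha_0}.$$
The model is
$$Y=\psi_0(U)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,$$
where $\psi_0$ is an unknown member of the class $\mathcal M$ of functions on $\mathbb R^2$ that are nondecreasing in each argument. An example is a binary outcome that occurs when two latent thresholds are both passed [18]. The link is then the joint distribution function of the thresholds.

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample. For fixed $\alpha$, let $\hat Y_{\alpha,i}$ be the fitted values obtained by minimizing $\sum_i\{Y_i-\psi(U_{\alpha,i})\}^2$ over $\psi\in\mathcal M$. Put
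$$\hat\sigma_n^2(\alpha)=\frac1n\sum_{i=1}^n(Y_i-\hat Y_{\alpha,i})^2,\qquad \phi_n(\alpha)=\frac1n\sum_{i=1}^n(Y_i-\hat Y_{\alpha,i})X_i .$$
For one index, Balabdaoui and Groeneboom [2] study the minimizer of $\|\phi_n\|$, the Simple Score Estimator (SSE), building on [3, 10]. It is $\sqrt n$-consistent and asymptotically normal, whereas only the rate $n^{1/3}$ was obtained in [1] for the minimizer of $\hat\sigma_n^2$. The SSE works because univariate isotonic residuals are orthogonal to smooth functions of the index, up to $o_p(n^{-1/2})$.

Can isotonic regression alone also give a $\sqrt n$-consistent estimator for two indices? The classical $\sqrt n$-consistent estimators for several indices use kernel smoothing [13, 14], and the results for monotone multiple index models in [9] concern the prediction loss. The bivariate isotonic estimator has risk at most $n^{-1/2}$ times a power of $\log n$ [5, 11], which is just too large for the argument of [2, 3]. The limit theory in [12] concerns a different estimator, and the bias of multivariate isotonic regression is raised as an open question in [7].

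We give a positive answer with the following estimator.

**Definition 1.** Split the sample into its first $n_1=\lfloor n/2\rfloor$ and its last $n_2=n-n_1$ observations. Let $\hat Y^{\rm half}_{\alpha,i}$ be the isotonic fitted value of observation $i$, computed from the half that contains it. Put
$$\tilde Y_{\alpha,i}=\frac{\sqrt2\,\hat Y_{\alpha,i}-\hat Y^{\rm half}_{\alpha,i}}{\sqrt2-1},\qquad \tilde\phi_n(\alpha)=\frac1n\sum_{i=1}^n(Y_i-\tilde Y_{\alpha,i})X_i .$$
The *Jackknifed Score Estimator* (JSE) $\tilde\alpha_n$ is any minimizer over $\mathcal S$ of
$$\hat\sigma_n^2(\alpha)+\|\tilde\phi_n(\alpha)\|.\tag{1.1}$$

The criterion takes finitely many values, so a minimizer exists. Its first term only serves to exclude distant zeros of the score.

Our conditions are listed in Section 2. They require bounded covariates with a sufficiently smooth distribution, a smooth strictly increasing link and a rank condition. They also require a light-tailed response whose law depends smoothly on $U$ and not otherwise on $X$. Under these conditions, Theorem 3 states that
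$$\sqrt n(\tilde\alpha_n-\alpha_0)\to_d N\big(0,\ A^-\Sigma (A^-)^T\big),$$
with a covariance of the same form as for one index. Theorem 4 gives the leading error term of the uncorrected SSE, defined on a small neighborhood of $\alpha_0$. In Example 2 this term has exact order $n^{-1/2}(\log n)^{3/4}$.

The source of this error is that the bivariate residuals are not orthogonal to smooth functions. Their average inner product with such a function is, to within $o_p(n^{-1/2})$, equal to $n^{-1/2}$ times an integral containing a factor $\ell(n^{-1/2})$. Here $\ell(t)$ is of order $\{\log(1/t)\}^{3/4}$. Since $\ell$ diverges, slow variation in the usual sense is not enough for the jackknife to remove the bias. We need the *difference* $\ell(t)-\ell(2t)$ to tend to zero. This is Theorem 1, the main step of the proof.

Several ingredients come from elsewhere. The half-sample jackknife is due to Quenouille [19] and its weighted form to [21]; see [4] for a use with kernel estimators. The exponent $3/4$ comes from the up-right matching theorem [16, 20, 22]. Comparing free and fixed boundary conditions is a standard device for subadditive functionals [24]. That optimal curves in a planar random field become flat as the logarithmic gain accumulates is a theme of [8, 16, 17], which suggested Step 2 in the proof of Theorem 1.

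## 2 General conditions and the gain of an isotonic fit

Fix $R_0$ and let $\mathcal U=[-R_0,R_0]^2$. We call a function on $\mathcal U$ *regular* if it is Lipschitz and its gradient is Lipschitz on each of the cells into which finitely many straight lines cut $\mathcal U$. For a constant $K$, let $\mathcal N$ be the class of centered laws on $\mathbb R$ with variance at least $1/K$ and $p$th absolute moment at most $p!K^p$ for all integers $p\ge1$.

**(A1)** $\|X\|\le R_0$, and $X$ has a bounded Lebesgue density which is bounded away from zero on some ball.

**(A2)** On $\mathcal U$, the link $\psi_0$ has a Lipschitz gradient, and $1/K\le\partial_j\psi_0\le K$ for $j=1,2$.

**(A3)** Given $X$, the response has law $P_U$. For $u\in\mathcal U$, the law $\nu_u$ of $Y-\psi_0(u)$ under $P_u$ belongs to $\mathcal N$. The Hellinger distance between $P_u$ and $P_{u'}$ is at most $K\|u-u'\|$.

**(A4)** The function $\mu(u)=\mathbb E(X\mid U=u)$ has a version on $\mathcal U$ with regular components. For $\alpha$ near $\alpha_0$, the density $g_\alpha$ of $U_\alpha$ is $K$-Lipschitz on $\mathbb R^2$, and
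$$\mathbb E\|\mathbb E(X\mid U_\alpha)-\mu(U_\alpha)\|^2\le K\|\alpha-\alpha_0\|^2.$$

**(A5)** The matrix $A=\mathbb E\{\operatorname{Cov}(X\mid U)\Lambda(U)\}$ has rank $d-2$. Here $\Lambda(u)$ is the diagonal $d\times d$ matrix with entries $\partial_j\psi_0(u)$ in block $j$.

We write $g=g_{\alpha_0}$. By (A1), the densities $g_\alpha$ are bounded uniformly in $\alpha\in\mathcal S$. Given (A2), condition (A3) holds for independent normal errors. It also holds for Bernoulli or binomial responses with success probability bounded away from 0 and 1.

**Example 1.** Let $d_1=d_2=2$, let $X$ be uniform on $[0,1]^4$, and let $\alpha_0^{(1)}=\alpha_0^{(2)}=(a,c)^T$ with $a>c>0$. Take $\psi_0(u)=u_1+u_2$ and independent standard normal errors. Then $g_\alpha$ is a product of two trapezoidal densities. The conditional mean of a block given its index is the midpoint of a chord of the unit square. It is piecewise linear in the index, with knots and slopes that depend smoothly on $\alpha$. The matrix $A$ has two diagonal blocks of rank one. So (A1) to (A5) hold.

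Constants $C$ may change from line to line. They depend only on the quantities in the conditions and on any regular function under consideration. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$, uniformly in any deterministic parameters. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ w.o.p. In Lemma 3 a length $L$ takes the role of $n$.

A Poisson variable with mean $n$ equals $n$ with probability of order $n^{-1/2}$. Hence a statement that holds w.o.p. for a sample of Poisson size also holds w.o.p. for a sample of size $n$.

A *configuration* $\omega=\{(u_i,e_i)\}$ is a finite set of points in the plane with real marks. In inner products and norms we identify a function with its vector of values at these points. For $f\in\mathcal M$, define the *gain*
$$D(f,\omega)=\max_{h\in\mathcal M}G(h-f),\qquad G(\Delta)=2\langle e,\Delta\rangle-\|\Delta\|^2 .$$
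The maximizer $\hat h$ is the isotonic fit to the responses $f+e$. With $\Delta=\hat h-f$ and residuals $r=e-\Delta$, we have $D=\|e\|^2-\|r\|^2$. Functions that are nondecreasing on a rectangle are regarded as members of $\mathcal M$ by extension. All rectangles have sides parallel to the axes.

A set $\Gamma$ is an *upper set* if $1_\Gamma\in\mathcal M$. With suprema over upper sets, put
$$W(B)=\sum_{u_i\in B}e_i,\qquad W^*(R)=\sup_\Gamma W(\Gamma\cap R),\qquad S(R)=\sup_\Gamma|W(\Gamma\cap R)|.$$

**Lemma 1.** *Let $f,f'\in\mathcal M$, and let the points lie in a rectangle $R$.*

*(a) $\langle r,h\rangle\le0$ for $h\in\mathcal M$, and $D=\|\Delta\|^2-2\langle r,f\rangle\ge\|\Delta\|^2$.*

*(b) $D$ is subadditive in $\omega$. If $f'-f\in\mathcal M$, then $D(f,\omega)\le D(f',\omega)$.*

*(c) $D(f',\omega)\le D(f,\omega)-2\langle r,f'-f\rangle$.*

*(d) $\sqrt D$ is a 1-Lipschitz function of the vector of marks.*

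*(e) If $h,h'\in\mathcal M$ take values on $R$ in a common interval of length $V$, then $|\langle e,h-h'\rangle|\le2VS(R)$. In particular, $D\le4(\operatorname{osc}_Rf+2\max|e_i|)S(R)$.*

*(f) Let a closed convex set of vectors be stable under coordinatewise maxima and minima and under adding constants. The projection on this set preserves the sum of the coordinates. Changing one coordinate of its argument by $\eta$ changes the projection by $|\eta|$ in the $\ell_1$ norm.*

*Proof.* Part (a) follows from the characterization of a projection on a cone, which includes $\langle r,\hat h\rangle=0$. Part (b) follows from the definition. The squared distance of $f+e$ to the cone is convex with gradient $2r$, which gives (c). It also shows that the gradient of $D$ in $e$ is $2\Delta$, so (d) follows from (a).

For (e), if $h$ has values in $[y_0,y_0+V]$, then $\langle e,h-y_0\rangle=\int_{y_0}^{y_0+V}W(\{h>y\})\,dy$. Moreover, the fit lies between the extreme responses.

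In (f), the sum is preserved because constants can be added. Let $p,p'$ be the projections of $y\le y'$, and put $z=(p-p')_+$. Testing their optimality against $p\wedge p'$ and $p\vee p'$ gives $\langle y'-y,z\rangle+\|z\|^2\le0$, so $p\le p'$. Preservation of order and of sums gives the last claim, as in [6]. ∎

We say that a marked Poisson process on $R$, with intensity measure $\pi_u(de)\,du$, has *size $m$* if, for all $u\in R$ and all integers $p\ge1$,
$$\int e\,\pi_u(de)=0,\qquad |R|\int|e|^p\,\pi_u(de)\le m\,p!\,C^p .$$

**Lemma 2.** *(i) Let $F$ be a function of a Poisson process with finite intensity measure $\pi$. Suppose that adding a point $z$ changes $F$ by at most $c(z)$, where $\int c^p\,d\pi\le m\,p!\,C^p$ for $p\ge2$. Then*
$$\mathbb P\{|F-\mathbb EF|>C(\sqrt{mx}+x)\}\le2e^{-x},\qquad x>0.$$

*(ii) For a process of size $m\ge2$ we have $\mathbb ES(R)\le C\sqrt m\log m$. Consequently $S(R)\lesssim\sqrt m$ if $m\le n^C$.*

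*(iii) For unit intensity and i.i.d. marks with law in $\mathcal N$, the means $\mathbb EW^*(R)$ and $\mathbb ES(R)$ depend on $R$ only through $m=|R|$. For $m\ge2$, both are of exact order $\sqrt m(\log m)^{3/4}$.*

*Proof.* (i) Reveal the points in the order of independent uniform time labels. The martingale representation (see [23]) writes $F-\mathbb EF$ as a compensated Poisson integral whose predictable integrand is bounded in absolute value by $c$. Hence, for $|\theta|\le1/C$,
$$\log\mathbb Ee^{\theta(F-\mathbb EF)}\le\int(e^{|\theta|c}-1-|\theta|c)\,d\pi\le Cm\theta^2,$$
and Chernoff's bound applies.

(ii) Cut $R$ into $2^j\times2^j$ equal cells. Let $\Gamma_j$ be the union of the cells contained in $\Gamma$, and $\Gamma_j^+$ the union of those meeting $\Gamma$. Each has at most $4^{2^j}$ possible values, and $|\Gamma_j^+\setminus\Gamma_j|\le2^{1-j}|R|$. By (i) and a union bound,
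$$\mathbb E\sup_\Gamma|W(\Gamma_{j+1}\setminus\Gamma_j)|\le C(\sqrt m+2^j),\qquad \mathbb E\sup_\Gamma\sum_{u_i\in\Gamma_J^+\setminus\Gamma_J}|e_i|\le C(m2^{-J}+2^J).$$
Also $\mathbb E|W(R)|\le C\sqrt m$. Sum over $j<J$, where $2^J$ is of order $\sqrt m$. The second claim follows from (i).

(iii) The first assertion follows by rescaling the axes. The up-right matching theorem concerns $N$ uniform points in a square with independent fair signs, where a plus may be matched to a minus above and to the right of it. The expected number of points left unmatched by a maximum matching is of exact order $\sqrt N(\log N)^{3/4}$. The lower bound is in [22] and the upper bound in [16, 20]. By Hall's theorem, the number of unmatched plus points is $W^*(R)$. So for fair signs, $s(m)=\mathbb EW^*(R)$ has the stated order.

For general marks, taking complements and reflecting $R$ shows that $e$ and $-e$ give the same $\mathbb EW^*$. Hence $\mathbb EW^*\le\mathbb ES\le2\mathbb EW^*$. Together with Jensen's inequality, it also shows that replacing $e$ by $e-e'$, with $e'$ an independent copy, multiplies $\mathbb EW^*$ by a factor in $[1,2]$. For these symmetric marks, Jensen's inequality and the identity $|y|=\int_0^\infty1\{|y|>x\}dx$ give
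$$\mathbb E|e-e'|\,s(m)\le\mathbb EW^*(R)\le\int_0^\infty s\big(m\,\mathbb P(|e-e'|>x)\big)\,dx .$$
Both sides have the stated order, uniformly over $\mathcal N$. ∎

## 3 The functions $\Phi$ and $\ell$

In this section the points form a Poisson process of unit intensity in the plane, with i.i.d. marks of law $\nu\in\mathcal N$. The regression function is $f_t(x)=t(x_1+x_2)$. All bounds are uniform in $\nu$.

Let $D_R(t)$ be the gain for the points in $R$. Let $D_R^0(t)$ be the corresponding supremum over nondecreasing functions on $R$ that equal $f_t$ on the boundary. We call such functions *pinned*. Pinned functions on rectangles with disjoint interiors can be glued, with $f_t$ used elsewhere. The result is nondecreasing, as one sees along lines parallel to the axes.

**Definition 2.** $\displaystyle\Phi_\nu(t)=\sup_R\frac{\mathbb ED^0_R(t)}{|R|}$ and $\displaystyle\ell_\nu(t)=\frac{\Phi_\nu(t)}t$.

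We omit the subscript $\nu$ when possible. We first show that pinning costs little.

**Lemma 3.** *Fix $K_1\ge1$. If the sides of $R$ lie in $[L,K_1L]$ and $0<t\le K_1/L$, then $0\le D_R(t)-D_R^0(t)\le CL^{24/25}$, both w.o.p. as $L\to\infty$ and in expectation. Here $C$ may depend on $K_1$.*

*Proof.* Extend the fit $\hat h$ monotonically to $R$ without enlarging its range. By Lemmas 1 and 2, $\|\Delta\|^2\le D_R(t)\lesssim L$. Put $\theta=L^{-1/10}$, and let $R'$ consist of the points of $R$ at distance at least $\theta L$ from $\partial R$.

Suppose that $\Delta(x)>\theta^2$ for some $x\in R'$. By monotonicity, $\Delta>\theta^2/2$ on the square $x+[0,\theta^2L/(4K_1)]^2$. W.o.p., every square of this size in $R$ contains at least $\theta^4L^2/C$ points. This would give $\|\Delta\|^2\ge L^{6/5}/C$, a contradiction. The same argument applies to negative values. So $|\Delta|\le\theta^2$ on $R'$ w.o.p.

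The two functions $f_t\pm t\operatorname{dist}(\cdot,\partial R)$ are nondecreasing on $R$. Let $h'$ be the median of these two and $\hat h$. Then $h'$ is pinned and lies between $f_t$ and $\hat h$, so
$$D_R(t)-D_R^0(t)\le2\langle e,\hat h-h'\rangle .$$
The set $R\setminus R'$ consists of four rectangles of area $O(\theta L^2)$. By Lemmas 1(e) and 2(ii), they contribute $\lesssim\sqrt\theta L=L^{19/20}$.

On $R'$ we have $h'=\hat h$ if $tL\ge\theta$. Otherwise both functions take their values on $R'$ in an interval of length $C\theta$, and $R'$ contributes $\lesssim\theta L$. For the expectation, use $D_R(t)\le\|e\|^2$ on the exceptional event. ∎

Put $\lambda(w)=\sup_{0<s\le w}s^{-1}\mathbb EW^*([0,s]^2)$. By Lemma 2(iii), for $w\ge2$,
$$\lambda(w)\asymp(\log w)^{3/4},\qquad \mathbb EW^*(R)\le\lambda(w)\sqrt{|R|}\quad\text{if }|R|\le w^2.\tag{3.1}$$

**Lemma 4.** *The function $\Phi$ is bounded, concave and nondecreasing, with $\Phi(0)=0$. For every rectangle $R$,*
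$$\mathbb ED_R^0(t)\le|R|\,\Phi(t)\le\mathbb ED_R(t).\tag{3.2}$$
*For small $t$ we have $\ell(t)\asymp\{\log(1/t)\}^{3/4}$ and*
$$\Phi(t)\ge2t\lambda(w)-4t^2w^2-Ct^{26/25},\qquad 0<w\le1/t.\tag{3.3}$$

*Proof.* Translates of any given rectangle fill all but a vanishing fraction of a rectangle whose sides tend to infinity. By gluing, $\Phi(t)$ is therefore the limit of $\mathbb ED^0_{R'}(t)/|R'|$ as both sides of $R'$ grow. Taking $R'$ to be a union of translates of $R$, and using Lemma 1(b), gives (3.2).

The pairs $(t,\Delta)$ for which $f_t+\Delta$ is pinned form a convex set, and its sections increase with $t$. So $D_R^0$ is concave and nondecreasing, and hence so is $\Phi$. Clearly $\Phi(0)=0$ and $\Phi\le\int e^2d\nu$.

Pinned functions have values in the range of $f_t$ on $R$. For a square of side $1/t$, Lemma 1(e) thus gives $D^0_R(t)\le8S(R)$. Lemmas 2(iii) and 3 and (3.2) now give the upper bound for $\ell$.

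For (3.3), take $s\le w$ and a square $[0,L]^2$, where $L\in[1/t,2/t]$ is a multiple of $s$. On the cell $s(z+[0,1)^2)$, $z\in\mathbb Z^2$, put
$$h=ts(z_1+z_2+1_{\Gamma_z}),$$
where $\Gamma_z$ attains $W^*$ on that cell. Then $h\in\mathcal M$ and $|h-f_t|\le2ts$. The mean of $G(h-f_t)$ per unit area is at least $2ts^{-1}\mathbb EW^*([0,s]^2)-4t^2s^2$. Lemma 3 gives (3.3). The choice $w=t^{-1/2}$ gives the lower bound for $\ell$. ∎

By concavity, $\ell$ is nonincreasing. The next result says that its dyadic increments vanish.

**Theorem 1 (Vanishing increments of $\ell$).** *As $t\downarrow0$, $\ \sup_{\nu\in\mathcal N}\{\ell_\nu(t)-\ell_\nu(2t)\}\to0$.*

*Proof.* Identify $[0,L)^2$, with $L=1/t$, with a torus. Call a periodic function $\Delta$ admissible if $f_t+\Delta\in\mathcal M$. This is equivalent to
$$\Delta(x)-\Delta(y)\le t\,q(x,y),\qquad q(x,y)=\sum_{j=1}^2\big((y_j-x_j)\bmod L\big).\tag{3.4}$$
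Let $(\Delta_i)$ be the projection of the marks on the set of vectors satisfying (3.4) at the points. This vector maximizes $G$, and Lemma 1(f) applies to it. Extend it by $\Delta(x)=\max_i\{\Delta_i-tq(u_i,x)\}$, with $\Delta=0$ if there are no points. The extension is admissible by the triangle inequality for $q$, and it is jointly stationary with the marked points. Since sums are preserved, $|\Delta|\le2+|\bar e|$, where $\bar e$ is the average mark.

The periodic gain $G(\Delta)$ is at least the pinned gain of the square. Also $f_{2t}+2\Delta\in\mathcal M$ and $G(2\Delta)=2G(\Delta)-2\|\Delta\|^2$. By Lemma 3 and (3.2),
$$\Phi(t)\le\frac{\mathbb EG(\Delta)}{L^2}+Ct^{26/25},\qquad 2\Phi(t)-\Phi(2t)\le\frac{2\,\mathbb E\|\Delta\|^2}{L^2}+Ct^{26/25}.\tag{3.5}$$
It therefore suffices to show that $L^{-2}\mathbb E\|\Delta\|^2=o(t)$.

*Step 1: sums of $\Delta$ have small variance.* For a Borel set $B$ of the torus, let $N(B)$ be the number of points in $B$, and put $F_B=\sum_{u_i\in B}\Delta(u_i)$. By stationarity, $\mathbb EF_B$ is proportional to $|B|$. It vanishes for the whole torus, so $\mathbb EF_B=0$.

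Add a point $u$ with an independent mark $e$, and let $\Delta'$ be the new fit. If the mark were $\Delta(u)$, the fit would still be $\Delta$. So by Lemma 1(f), the measure $\vartheta_u$ that puts mass $|\Delta'-\Delta|$ at each point, including $u$, has total mass $|e-\Delta(u)|$. The change in $F_B$ is at most $|\Delta(u)|1_B(u)+\vartheta_u(B)$. By stationarity and Fubini's theorem,
$$\int\mathbb E\,\vartheta_u(B)^2\,du\le\mathbb E\Big[|e-\Delta(0)|\int\vartheta_0(B-u)\,du\Big]=|B|\,\mathbb E\{e-\Delta(0)\}^2\le C|B|.$$
The Poincaré inequality for Poisson processes [15, Theorem 18.7] bounds the variance of a functional by the integrated mean squared effect of adding a point. Hence $\mathbb EF_B^2\le C|B|$.

Chebyshev's inequality, applied to $N(B)$ and $F_B$, gives for $y>0$
$$\mathbb P(\Delta>y\text{ on }B)+\mathbb P(\Delta<-y\text{ on }B)\le\frac{C(1+y^{-2})}{|B|}.\tag{3.6}$$
If $\Delta(0)>y$ and $y\le4$, then $\Delta>y/2$ on $[0,y/(4t)]^2$, and similarly for negative values. So $\mathbb P(|\Delta(0)|>y)\le Ct^2y^{-4}$. For $y>4$ this bound follows from $\mathbb E\bar e^4\le Ct^4$. Thus
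$$\mathbb P\big(|\Delta(0)|>x\sqrt t\big)\le Cx^{-4},\qquad x>0.\tag{3.7}$$

*Step 2: the fit grows at nearly equal rates along both axes.* Fix $\eta\in(0,1)$. Put $w=\lfloor\eta t^{-1/2}\rfloor$, $R=[0,w]^2$ and $h=f_t+\Delta$, and let
$$I_1=\int_0^w\{h(w,x)-h(0,x)\}\,dx,\qquad I_2=\int_0^w\{h(x,w)-h(x,0)\}\,dx .$$
Both are nonnegative and have mean $tw^2$.

For an upper set $\Gamma$, the abscissas $x\in[0,w]$ with $(x,0)\notin\Gamma$ and $(x,w)\in\Gamma$ form an interval, possibly degenerate. Call its length $a_2$. The part of $R$ to its left is outside $\Gamma$, and the part to its right is inside. Define an interval of ordinates, of length $a_1$, in the same way.

Let $R'$ be the smallest rectangle with integer corners containing the product of these intervals. Up to grid lines, $(\Gamma\cap R)\setminus R'$ is a union of two rectangles with integer corners. Moreover, $\sqrt{|R'|}\le\sqrt{a_1a_2}+C\sqrt w$. By (3.1),
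$$W(\Gamma\cap R)\le\lambda(w)\sqrt{a_1a_2}+Z,\tag{3.8}$$
where
$$Z=Cw+\max_{R''}|W^*(R'')-\mathbb EW^*(R'')|+2\max_{R''}|W(R'')|.$$
The maxima run over the at most $(w+1)^4$ subrectangles of $R$ with integer corners. By Lemma 2(i), $\mathbb EZ^2\le Cw^2\log w$.

Now write
$$\sum_{u_i\in R}e_i\Delta(u_i)=W(R)\Delta(0)-\sum_{u_i\in R}e_if_t(u_i)+\int_{h(0,0)}^{h(w,w)}W(\{h>y\}\cap R)\,dy .$$
The second term has mean zero. By (3.7), both $\Delta(0)$ and $h(w,w)-h(0,0)$ have $L_2$ norm at most $C\sqrt t$. For $\Gamma=\{h>y\}$, the length $a_j$ integrates over $y$ to $I_j$. So (3.8) and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{u_i\in R}e_i\Delta(u_i)\le\lambda(w)\,\mathbb E\sqrt{I_1I_2}+Cw\sqrt{t\log w}.$$
By (3.5), stationarity and $G(\Delta)\le2\langle e,\Delta\rangle$, it follows that
$$\Phi(t)\le2t\lambda(w)-\frac{\lambda(w)}{w^2}\,\mathbb E\big(\sqrt{I_1}-\sqrt{I_2}\big)^2+C\eta^{-1}t\sqrt{\log w}.$$
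Compare this with (3.3). The terms $2t\lambda(w)$ cancel, and by (3.1),
$$\mathbb E\big(\sqrt{I_1}-\sqrt{I_2}\big)^2\le C\eta^{-1}tw^2(\log w)^{-1/4}.$$
Another application of the Cauchy–Schwarz inequality gives
$$\mathbb E|I_1-I_2|=o(tw^2).\tag{3.9}$$

*Step 3: averaging along a level line.* Let $\bar\Delta(x)$ be the Lebesgue average of $\Delta$ over $x+R$. This function is Lipschitz. Almost everywhere, $(\partial_1-\partial_2)\bar\Delta(x)$ equals $w^{-2}(I_1-I_2)$, computed for the square $x+R$. Fix an integer $M$ and put $x_j=(jw,-jw)$ for $1\le j\le M$. By stationarity and (3.9),
$$\mathbb E|\bar\Delta(x_j)-\bar\Delta(0)|\le Mw^{-1}\mathbb E|I_1-I_2|=o(tw).$$
So with probability tending to one, all these differences are at most $tw$. On that event, (3.4) gives, for every $u\in x_j+(w,w)+R$,
$$\Delta(0)\le\bar\Delta(0)+2tw\le\bar\Delta(x_j)+3tw\le\Delta(u)+7tw .$$
Apply (3.6) to the union of these $M$ squares, with $y=tw$. We obtain
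$$\limsup_{t\downarrow0}\ \sup_\nu\mathbb P\big(\Delta(0)>8\eta\sqrt t\big)\le\frac C{M\eta^4}.$$
The lower tail is treated in the same way, using $\Delta(w,w)$ and the squares $x_j-(w,w)+R$.

Since $M$ and $\eta$ are arbitrary, $\Delta(0)/\sqrt t\to0$ in probability. By (3.7) it also tends to zero in $L_3$, uniformly in $\nu$. Finally, stationarity, (3.4) and Hölder's inequality give
$$L^{-2}\mathbb E\|\Delta\|^2\le\mathbb E\Big[N([0,1]^2)\big\{|\Delta(0)|+|\Delta(1,1)|+2t\big\}^2\Big]=o(t).\qquad∎$$

**Remark 1.** Step 2 uses two special facts. The mean of $W^*$ on a rectangle depends only on its area, which produces the geometric mean $\sqrt{I_1I_2}$. And the matching exponent $3/4$ exceeds the exponent $1/2$ that is lost in the union bound.

## 4 The residuals of the bivariate isotonic regression

We return to the double index model and write $\Phi_u=\Phi_{\nu_u}$ and $\ell_u=\ell_{\nu_u}$. For fixed $\alpha$, put
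$$\rho=\|\alpha-\alpha_0\|,\qquad \xi_i=\psi_0(U_i)-\psi_0(U_{\alpha,i}),\qquad \omega_\alpha=\{(U_{\alpha,i},\ \varepsilon_i+\xi_i)\}.$$
For $f=\psi_0$, the residuals of this configuration are $r_i=Y_i-\hat Y_{\alpha,i}$.

Given a regular function $v$, choose $s_0>0$ such that $\psi_0+sv$ has partial derivatives in $[1/(2K),2K]$ for $|s|\le s_0$. For such an $f=\psi_0+sv$, the gain with marks $\varepsilon_i$ is $\lesssim\sqrt n$ by Lemmas 1(e) and 2(ii). Since $|\xi_i|\le C\rho$, Lemma 1(d) gives, w.o.p.,
$$n^{-1}D(f,\omega_\alpha)\le C\rho^2+Cn^{-1/2}(\log n)^C.\tag{4.1}$$
Close to $\alpha_0$ we can be much more precise.

**Lemma 5.** *Let (A1) to (A4) hold. There is $\gamma>0$ such that, for each $\alpha$ with $\rho\le n^{-3/8}$ and each $f=\psi_0+sv$ with $|s|\le s_0$, w.o.p.*
$$|n^{-1}D(f,\omega_\alpha)-H_n(f)|\le n^{-1/2-\gamma},\qquad H_n(f)=\int_{\{g>0\}} g(u)\,\Phi_u\bigg(\sqrt{\frac{\partial_1f(u)\,\partial_2f(u)}{n\,g(u)}}\bigg)du .$$

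*Proof.* By Lemma 1(d), dropping the $\xi_i$ from the marks changes the gain by $\lesssim n^{3/8}$. We may also take the sample size to be Poisson. Cut $\mathcal U$ into equal squares $Q$ of side $b\asymp n^{-1/200}$. In each, choose a point $u_Q$ at which $f$ is differentiable.

*Freezing the law of the marks.* If $U_{\alpha,i}\in Q$, then $\|U_i-u_Q\|\le Cb$. By (A3), given $X_i$ we can couple $Y_i$ with a variable $Y_i'$ of law $P_{u_Q}$ so that they differ with probability at most $Cb$. Put $e_i=Y_i'-\psi_0(u_Q)$. The differences $\varepsilon_i-e_i$ are centered given $X_i$. By the Cauchy–Schwarz inequality, they form a process of size $Cn\sqrt b$. By Lemmas 1(e) and 2(ii), replacing $\varepsilon_i$ by $e_i$ changes the gain by $\lesssim\sqrt n\,b^{1/4}$. Call the resulting process $\omega$.

*Freezing the density and the slopes.* Since $g_\alpha-g$ is Lipschitz,
$$\|g_\alpha-g\|_\infty^4\le C\int(g_\alpha-g)^2=C\,\mathbb E\{(g_\alpha-g)(U_\alpha)-(g_\alpha-g)(U)\}\le C\rho .$$
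So on $Q$ the density $g_\alpha$ lies between $g_Q^\pm=g(u_Q)\pm Cb$, where we take $C\ge1$. Replace $g_Q^-$ by zero if it is smaller than $b$.

By thinning and superposition we obtain Poisson processes $\omega^-\subset\omega\subset\omega^+$, where $\omega^\pm$ has intensity $ng_Q^\pm$ and mark law $\nu_{u_Q}$ on $Q$. The two differences have size $Cnb$, so their gains are $\lesssim\sqrt{nb}$. Let $f_Q^+$ and $f_Q^-$ be linear functions whose slopes are the essential suprema and infima of the partial derivatives of $f$ on $Q$. By Lemma 1(b) and gluing, up to errors $\lesssim\sqrt{nb}$,
$$\sum_QD_Q^0(f_Q^-,\omega^+)\le D(f,\omega)\le\sum_QD_Q(f_Q^+,\omega^-).\tag{4.2}$$
Here $D_Q$ and $D_Q^0$ denote the free and pinned gains on $Q$.

*Evaluating the sums.* Consider a square with intensity $n\bar g\ge nb$ and slopes $p_1,p_2$. Put $t=\{p_1p_2/(n\bar g)\}^{1/2}$. The substitution $x_j=p_ju_j/t$ leads to the setting of Section 3, on a rectangle with sides of order $L=b\sqrt{n\bar g}$. We have $tL\le C$ and $n^{1/4}\le L\le C\sqrt n$.

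By Lemma 3 and (3.2), we can replace the free gain by the pinned gain, and the mean of the latter by $n\bar g|Q|\Phi_{u_Q}(t)$. The total error over all squares is at most $Cb^{-2}n^{12/25}\le Cn^{49/100}$. Adding a point with mark $e$ changes the sum of the pinned gains by at most $Cb(|e|+1)$. By Lemma 2(i), this sum deviates from its mean by $\lesssim b\sqrt n$.

Both sides of (4.2), divided by $n$, are thus approximated by sums $\sum_Q|Q|\bar g\,\Phi_{u_Q}(t)$. We compare these with the Riemann sum of $H_n(f)$ at the points $u_Q$. By Lemma 4, $\bar g\,\Phi_u(t)\le C\sqrt{\bar g/n}\,\log n$. The squares that meet one of the exceptional lines of $v$ have total area $O(b)$. Together with the squares on which $g(u_Q)\le\sqrt b$, they contribute $O(b^{1/4}n^{-1/2}\log n)$ to each sum.

On the remaining squares, $\bar g$ and $p_j$ agree with $g(u_Q)$ and $\partial_jf(u_Q)$ up to factors $1+O(\sqrt b)$. Since $\Phi(t)\le\Phi(\theta t)\le\theta\Phi(t)$ for $\theta\ge1$, the summands agree up to such factors too.

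So the asserted bound holds with the Riemann sum in place of $H_n(f)$, uniformly in the choice of the $u_Q$. One choice makes that sum at least $H_n(f)$, and another makes it at most $H_n(f)$. ∎

For a regular function $v$, define
$$\beta_n(v)=\frac1{4\sqrt n}\int\ell_u(n^{-1/2})\sqrt{g\,\partial_1\psi_0\,\partial_2\psi_0}\,\Big(\frac{\partial_1v}{\partial_1\psi_0}+\frac{\partial_2v}{\partial_2\psi_0}\Big)du .$$
By Lemma 4 and Theorem 1,
$$\beta_n(v)=O\big(n^{-1/2}(\log n)^{3/4}\big),\qquad \beta_{n_j}(v)=\sqrt2\,\beta_n(v)+o(n^{-1/2}),\quad j=1,2.\tag{4.3}$$

**Theorem 2 (Orthogonality of the jackknifed residuals).** *Let (A1) to (A4) hold and let $v$ be regular. For each $\alpha$ with $\|\alpha-\alpha_0\|\le n^{-3/8}$, w.o.p.*
$$\frac1n\sum_{i=1}^n(Y_i-\hat Y_{\alpha,i})v(U_{\alpha,i})=-\beta_n(v)+o(n^{-1/2}),\qquad \frac1n\sum_{i=1}^n(Y_i-\tilde Y_{\alpha,i})v(U_{\alpha,i})=o(n^{-1/2}).$$
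*The remainders are bounded by a deterministic sequence that does not depend on $\alpha$.*

*Proof.* By Lemma 1(c), $-2\langle r,v\rangle$ lies between the two difference quotients
$$\frac{D(\psi_0+sv,\omega_\alpha)-D(\psi_0,\omega_\alpha)}s,\qquad s=\pm n^{-\gamma/2}.$$
By Lemma 5, it suffices for the first claim to show that
$$\{H_n(\psi_0+sv)-H_n(\psi_0)\}/s=2\beta_n(v)+o(n^{-1/2}).\tag{4.4}$$

Let $\tau_s(u)$ be the argument of $\Phi_u$ in $H_n(\psi_0+sv)$. Then
$$g\,\frac{\tau_s-\tau_0}s=\sqrt{\frac{g\,\partial_1\psi_0\,\partial_2\psi_0}{n}}\ \Big\{\frac12\Big(\frac{\partial_1v}{\partial_1\psi_0}+\frac{\partial_2v}{\partial_2\psi_0}\Big)+O(s)\Big\}.$$
Put $\kappa(t)=\sup_\nu\sup_{t'\le t}\{\ell_\nu(t')-\ell_\nu(2t')\}$. By Theorem 1, $\kappa$ tends to zero at the origin. It is bounded because $\Phi$ is bounded.

By concavity, the chord of $\Phi_u$ between $\tau_0$ and $\tau_s\le2\tau_0$ has slope in $[\ell_u(\tau_0)-2\kappa(\tau_0),\ \ell_u(\tau_0)]$. Counting the dyadic steps between $\tau_0$ and $n^{-1/2}$ gives
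$$|\ell_u(\tau_0)-\ell_u(n^{-1/2})|\le C(1+|\log g|)\,\kappa(\tau_0\vee n^{-1/2}).$$
So $\sqrt n$ times the error in (4.4) is at most
$$C|s|\log n+C\int_{\{g>0\}}\sqrt g\,(1+|\log g|)\,\kappa(\tau_0\vee n^{-1/2})\,du .$$
This tends to zero by dominated convergence. The second claim follows by applying the first to the sample and to its two halves, and using (4.3). ∎

## 5 The limit theory for the JSE and the SSE

Let $\beta_n\in\mathbb R^d$ be the vector obtained by applying $\beta_n(\cdot)$ to the components of $\mu$, and put
$$Z_n=\frac1n\sum_{i=1}^n\varepsilon_i\{X_i-\mu(U_i)\}.$$

**Lemma 6.** *Let (A1) to (A4) hold. There is $\delta_0>0$ such that, w.o.p., the following hold simultaneously in $\alpha\in\mathcal S$.*

*(i) If $\rho\le\delta_0$, then*
$$\|\phi_n(\alpha)+A(\alpha-\alpha_0)\|+\Big|\hat\sigma_n^2(\alpha)-\frac1n\sum_i\varepsilon_i^2\Big|\le C\rho^2+Cn^{-1/2}(\log n)^C.$$

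*(ii) If $\rho\le n^{-3/8}$, then*
$$\phi_n(\alpha)=Z_n-\beta_n-A(\alpha-\alpha_0)+o(n^{-1/2}),\qquad \hat\sigma_n^2(\alpha)=\hat\sigma_n^2(\alpha_0)+o(n^{-1/2}).$$

*The same statements hold for $\tilde\phi_n$, with $\beta_n$ omitted.*

*Proof.* First fix $\alpha$. Put $\Delta_i=\hat Y_{\alpha,i}-\psi_0(U_{\alpha,i})$ and $V_i=X_i-\mu(U_{\alpha,i})$. Then
$$\phi_n(\alpha)=\frac1n\sum_ir_i\,\mu(U_{\alpha,i})+\frac1n\sum_i(\varepsilon_i+\xi_i)V_i-\frac1n\sum_i\Delta_iV_i.\tag{5.1}$$

*The first term.* If $v$ is a component of $\mu$, then $\psi_0\pm s_0v\in\mathcal M$. Lemma 1(a) gives $2s_0|\langle r,v\rangle|\le D(\psi_0,\omega_\alpha)$, so this term obeys the bound (4.1). For $\rho\le n^{-3/8}$ it equals $-\beta_n+o(n^{-1/2})$, by Theorem 2.

*The second term.* We have $V_i=X_i-\mu(U_i)+O(\rho)$ and $\xi_i=-X_i^T\Lambda(U_i)(\alpha-\alpha_0)+O(\rho^2)$, where the remainders are functions of $X_i$. By Bernstein's inequality, this term is w.o.p.
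$$Z_n-A(\alpha-\alpha_0)+O(\rho^2+\rho\,n^{-1/2}\log n),$$
and $\|Z_n\|\lesssim n^{-1/2}$.

*The third term.* Let $P$ be the law of $(X,Y)$. Let $P'$ be the law with the same marginal for $X$ under which $Y$, given $X$, has law $P_{U_\alpha}$. By (A3), their Hellinger distance is at most $C\rho$.

Put $X'=X-\mathbb E(X\mid U_\alpha)$, and let $\zeta$ be a bounded version of $\mathbb E(X'\mid U_\alpha,Y)$ under $P$. Under $P'$ the corresponding conditional mean vanishes. Factor $dP-dP'$ as a difference of squares, and use $\sqrt{dP}+\sqrt{dP'}\le2\sqrt{dP}+|\sqrt{dP}-\sqrt{dP'}|$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|\zeta\|^2=\int\zeta^TX'\,d(P-P')\le C\rho\big\{(\mathbb E\|\zeta\|^2)^{1/2}+\rho\big\}.$$
So $\mathbb E\|\zeta\|^2\le C\rho^2$. By (A4), the bounded variables $\chi_i=\mathbb E(V_i\mid U_{\alpha,i},Y_i)$ satisfy $\mathbb E\|\chi_i\|^2\le C\rho^2$. Hence $\sum_i\|\chi_i\|^2\le C\{n\rho^2+(\log n)^2\}$ w.o.p.

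Given all pairs $(U_{\alpha,i},Y_i)$, the vector $\Delta$ is fixed, and the $V_i-\chi_i$ are independent, centered and bounded. Apply Hoeffding's inequality to $\sum\Delta_i(V_i-\chi_i)$ and the Cauchy–Schwarz inequality to $\sum\Delta_i\chi_i$. By Lemma 1(a) and (4.1), the third term has norm at most
$$C\{\rho+n^{-1/4}(\log n)^C\}\{\rho+n^{-1/2}\log n\}$$
w.o.p. This is small enough for both (i) and (ii).

*The sum of squares.* We have $n\hat\sigma_n^2(\alpha)=\sum_i(\varepsilon_i+\xi_i)^2-D(\psi_0,\omega_\alpha)$. Also $n^{-1}\sum_i(2\varepsilon_i\xi_i+\xi_i^2)=O(\rho^2+\rho n^{-1/2}\log n)$ w.o.p. So the claims for $\hat\sigma_n^2$ follow from (4.1) and Lemma 5.

*Uniformity in $\alpha$.* By a union bound, the statements hold w.o.p. on $n^{-3}$-nets, of polynomial cardinality, of the two neighborhoods. For a net point $\alpha'$, discard observation $i$ if a coordinate of $U_{\alpha',i}$ is within $2R_0n^{-3}$ of the same coordinate of an earlier observation. Given the earlier observations, this has probability at most $Cn^{-2}$. So w.o.p., at most $\log n$ observations are discarded at each net point.

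The retained observations have the same partial order for all $\alpha$ within $n^{-3}$ of $\alpha'$, and hence the same fit. Discarding an observation is equivalent to replacing its response by a value that extends the fit to the others monotonically. This value can be taken in the range of the responses. By Lemma 1(f), each such replacement changes $n\phi_n$ by at most $C\max|Y_i|$ and $n\hat\sigma_n^2$ by at most $C\max Y_i^2$. Thus both functions differ from their values at $\alpha'$ by $\lesssim1/n$.

Finally, let $\phi^{[1]}$ and $\phi^{[2]}$ be the scores of the two halves. Then
$$\tilde\phi_n=\frac{\sqrt2\,\phi_n-(n_1/n)\phi^{[1]}-(n_2/n)\phi^{[2]}}{\sqrt2-1}.$$
This combination preserves $Z_n$ and $A(\alpha-\alpha_0)$ exactly. By (4.3), it reduces $\beta_n$ to $o(n^{-1/2})$. ∎

**Lemma 7 (Consistency of the JSE).** *Under (A1) to (A4), $\tilde\alpha_n\to\alpha_0$ in probability.*

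*Proof.* Put $\sigma^2(\alpha)=\inf_{\psi\in\mathcal M}\mathbb E\{Y-\psi(U_\alpha)\}^2$. We first show that $\hat\sigma_n\to\sigma$ in probability, uniformly on $\mathcal S$. Both are distances from $Y$ to a set. Truncating $Y$ therefore changes them by at most the corresponding $L_2$ norm of the part removed. So we may assume that $Y$ and $\psi$ are bounded by a constant $B$.

Given $\eta>0$, take $\alpha'$ from a finite $(\eta/R_0)$-net, and let $z$ be $U_{\alpha'}$ rounded down to $\eta\mathbb Z^2$. For $\|\alpha-\alpha'\|\le\eta/R_0$,
$$\psi(z-(\eta,\eta))\le\psi(U_\alpha)\le\psi(z+(2\eta,2\eta)).$$
Rounding these bounds outward to multiples of $\eta$ gives finitely many brackets. Their $L_1$ width is at most $C(B+1)\eta$, by telescoping along diagonals. The Glivenko–Cantelli theorem now gives the uniform convergence.

Next suppose, say, that $\|\alpha^{(1)}-\alpha_0^{(1)}\|\ge\rho/\sqrt2>0$. Move $x$ by a fixed small distance in the direction $(\alpha^{(1)}-\alpha_0^{(1)},0)$. This increases the first index for $\alpha$, and decreases the first index for $\alpha_0$ by at least $\rho/C$. So for every $\psi\in\mathcal M$, it increases $\psi(U_\alpha)-\psi_0(U)$ by at least $\rho/C$. Integrating over the ball in (A1), we get
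$$\sigma^2(\alpha)\ge\mathbb E\varepsilon^2+\rho^2/C.$$
By (1.1) and Lemma 6,
$$\hat\sigma_n^2(\tilde\alpha_n)\le\hat\sigma_n^2(\alpha_0)+\|\tilde\phi_n(\alpha_0)\|=\mathbb E\varepsilon^2+o_p(1),$$
and the lemma follows. ∎

We can now prove the main result.

**Theorem 3 (Asymptotic normality of the JSE).** *Let (A1) to (A5) hold, and let $\tilde\alpha_n$ minimize (1.1) over $\mathcal S$. Let $A^-$ be the Moore–Penrose inverse of $A$, and let*
$$\Sigma=\mathbb E\big[\varepsilon^2\{X-\mu(U)\}\{X-\mu(U)\}^T\big].$$
*Then $\tilde\alpha_n-\alpha_0=A^-Z_n+o_p(n^{-1/2})$, and hence*
$$\sqrt n(\tilde\alpha_n-\alpha_0)\to_d N\big(0,\ A^-\Sigma(A^-)^T\big).$$

*Proof.* Let $T$ be the tangent space of $\mathcal S$ at $\alpha_0$. It has dimension $d-2$ and contains $X-\mu(U)$ almost surely. The matrix $A$ has range in $T$ and vanishes on $T^\perp$. So by (A5) it is a bijection of $T$. For $\alpha\in\mathcal S$, the component of $\alpha-\alpha_0$ in $T^\perp$ is $O(\rho^2)$. In particular, $\|A(\alpha-\alpha_0)\|\ge\rho/C$ for small $\rho$.

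Compare the criterion (1.1) at $\tilde\alpha_n$ and at $\alpha_0$. By Lemmas 6(i) and 7, with probability tending to one,
$$\|\tilde\alpha_n-\alpha_0\|\le C\|\tilde\alpha_n-\alpha_0\|^2+Cn^{-1/2}(\log n)^C.$$
By consistency, it follows that $\|\tilde\alpha_n-\alpha_0\|\le n^{-3/8}$ with probability tending to one.

Let $\alpha_n^*$ be obtained from $\alpha_0+A^-Z_n$ by normalizing both blocks. Then $A(\alpha_n^*-\alpha_0)=Z_n+O_p(1/n)$. By Lemma 6(ii),
$$\|\tilde\phi_n(\tilde\alpha_n)\|\le\|\tilde\phi_n(\alpha_n^*)\|+\hat\sigma_n^2(\alpha_n^*)-\hat\sigma_n^2(\tilde\alpha_n)=o_p(n^{-1/2}).$$
Applying Lemma 6(ii) once more gives $A(\tilde\alpha_n-\alpha_0)=Z_n+o_p(n^{-1/2})$. The component of $\tilde\alpha_n-\alpha_0$ in $T^\perp$ is $O_p(n^{-3/4})$. The expansion follows, and the central limit theorem completes the proof. ∎

**Remark 2.** The proof is unchanged if the two terms of (1.1) receive any fixed positive weights. It also applies to the minimizer of $\|\tilde\phi_n\|$ alone over a sufficiently small fixed neighborhood of $\alpha_0$.

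Without the jackknife, even knowledge of such a neighborhood does not in general give the rate $\sqrt n$.

**Theorem 4 (The error of the SSE).** *Let (A1) to (A5) hold. For a sufficiently small fixed $\delta>0$, let $\hat\alpha_n$ minimize $\|\phi_n(\alpha)\|$ over $\{\alpha\in\mathcal S:\|\alpha-\alpha_0\|\le\delta\}$. Then*
$$\hat\alpha_n-\alpha_0=-A^-\beta_n+o_p\big(n^{-1/2}(\log n)^{3/4}\big).$$

*Proof.* As above, Lemma 6(i) gives $\|\hat\alpha_n-\alpha_0\|\le n^{-3/8}$ with probability tending to one. Put $c_n=n^{-1/2}(\log n)^{3/4}$. On this neighborhood, uniformly,
$$\phi_n(\alpha)=-\beta_n-A(\alpha-\alpha_0)+o_p(c_n).$$
If $\beta_n^\perp$ is the component of $\beta_n$ in $T^\perp$, then
$$\|\beta_n+A(\alpha-\alpha_0)\|^2=\|\beta_n^\perp\|^2+\|A(\alpha-\alpha_0+A^-\beta_n)\|^2 .$$
Compare $\hat\alpha_n$ with the blockwise normalization of $\alpha_0-A^-\beta_n$. Since $\beta_n=O(c_n)$, the last term is $o_p(c_n^2)$ at $\alpha=\hat\alpha_n$. The component of $\hat\alpha_n-\alpha_0$ in $T^\perp$ is again negligible. ∎

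**Example 2 (Continuation of Example 1).** Here $\ell_u=\ell$ does not depend on $u$. Also $g(u)=g_1(u_1)g_1(u_2)$, where $g_1$ is the trapezoidal density on $[0,a+c]$ that equals $1/a$ on $[c,a]$.

Take the tangent vector $z=(-c,a,0,0)^T$. Then $v=z^T\mu$ depends only on $u_1$. Its derivative is $-c/a$ on $(c,a)$, and $(a^2-c^2)/(2ac)$ on the two outer intervals. Therefore
$$z^T\beta_n=\frac{\ell(n^{-1/2})}{4\sqrt n}\Big(\int\sqrt{g_1}\Big)\Big(\int\sqrt{g_1}\,v'\Big),\qquad \int\sqrt{g_1}\,v'=\frac{(a-c)(2a-c)}{3a^{3/2}}>0 .$$
By Lemma 4 and Theorem 4, the error of the SSE is of exact order $n^{-1/2}(\log n)^{3/4}$ in probability. By Theorem 3, the JSE is $\sqrt n$-consistent in the same example, with a centered normal limit.

## 6 Concluding remarks

Under (A1) to (A5), three isotonic regressions for each value of $\alpha$ suffice to estimate two indices at the parametric rate. No bandwidth or penalty is used, and the bias is removed without estimating any of the functions that occur in $\beta_n$. Like the SSE for one index, the JSE does not use the derivatives of the link, and we do not claim that it is efficient.

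The result is asymptotic, and we have not studied finite samples. The dyadic increments of $\ell$ over the first $J$ scales sum to a quantity of order $J^{3/4}$, so on average they are of order $J^{-1/4}$. The remaining standardized bias may therefore vanish slowly.

Two restrictions are used in an essential way. The treatment of the last term of (5.1) requires that the whole law of $Y$, and not only its mean, depends on $X$ through the indices. This is automatic for binary responses, but it excludes general heteroscedasticity. Also, Theorem 1 only reduces the bias to a quantity that is small relative to the spacing of the index points. That spacing is $n^{-1/2}$ for two indices and larger for three or more, which we have not treated.
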